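\documentclass[10pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amsfonts,amsthm,amssymb,bm,enumerate,a4wide}

\newcommand{\abs}[1]{\lvert{#1}\rvert}
\newcommand{\dto}{\rightsquigarrow}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prb}{\operatorname{P}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\1}{\bm{1}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\eqd}{\stackrel{d}{=}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A Subsequence Formula for Extremes of Markov Chains}
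\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider a nonnegative, stationary, regularly varying time series whose tail process is a geometric random walk, as is typical for first-order Markov chains. The probability that given high levels are exceeded in a given order somewhere in a time window is shown to factorize asymptotically. One factor is the probability that the levels are exceeded at consecutive times. The other is an extremal coefficient that does not depend on the levels. Under the usual anticlustering condition, it follows that the extremogram is the survival function of the duration of a cluster of extremes, and that the cluster size is distributed as the unbroken run of exceedances starting from a typical exceedance. For real-valued chains, a version of the formula for clusters covers successions of large gains and losses in any order. In the nonnegative case, we obtain sharp bounds for the mean cluster size and duration, and estimators of the cluster size distribution and the extremal index that use run lengths only. These estimators need no declustering and are asymptotically normal under conditions on mixing, joint exceedances and bias.
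\end{abstract}

\section{Introduction}
\label{sec:intro}

Damage caused by extreme events often builds up in stages. A dike that withstands water levels up to $y_0$ may, after one overload, withstand only $y_1$, and after a second one only $y_2$. It fails once the levels $y_0,y_1,\ldots,y_k$ have been exceeded in this order, whether or not the water receded in between. The usual descriptions of clusters of extremes involve events of the same kind. A cluster has more than $k$ members if one level is exceeded $k+1$ times, and it lasts longer than $k$ days if that level is exceeded twice at a distance of at least $k$ days.

For regularly varying time series, such events can be expressed through the tail process of \citet{BS09}. For a first-order Markov chain, this process is usually a geometric random walk \citep{Smith92,Perfekt94,RZ13,JS14}. The resulting formulas for cluster characteristics involve the whole path of the walk, which may fall below the threshold and come back any number of times. They are usually evaluated by simulation \citep{dHRRV89,STC97,Yun00}. Explicit answers are rare even for the extremal index; see \citet{BMMW21}.

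The same returns complicate statistical inference. Two exceedances separated by a quiet spell may or may not belong to one cluster. Nonparametric methods therefore rely on blocks of observations or on the times between exceedances \citep{FS03,Robert09,BJ22}. Joint exceedances at fixed lags raise no such question. They can be estimated by counting, as is done for the extremogram \citep{DM09}, for runs of consecutive exceedances \citep{OS20}, and for the increments of the tail chain \citep{DSW15}. The last of these papers treats real-valued chains, whose increments depend on the current sign, in order to study how large gains and losses follow one another. We adopt its model.

Our main result is that, in this model, ordered events in a cluster reduce exactly to events at fixed lags. For a nonnegative chain, the probability that a window of length $\ell>k$ contains times $t_0<\cdots<t_k$ with $X_{t_i}>uy_i$ for all $i$ equals
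\[
  e_{\ell-k}\,\Prb[X_0>uy_0,\ldots,X_k>uy_k]+o(\Prb[X_0>u]),\qquad u\to\infty,
\]
where $e_j$ is the extremal coefficient of $j$ consecutive observations. Minimal distances between the times $t_i$ may be prescribed too. In long windows, and under an anticlustering condition, the factor per unit of time is the extremal index. The constant that corrects the law of the maximum for clustering thus corrects all ordered multi-level events. For real-valued chains, we prove a formula for clusters in which the levels have arbitrary signs.

Two consequences for nonnegative chains stand out. First, the extremogram at lag $k$ is the probability that a cluster lasts longer than $k$. Second, the probability that a cluster has more than $k$ members is the probability that an exceedance is followed immediately by $k$ further ones. The cluster size distribution and the extremal index can therefore be read off from the lengths of unbroken runs, even though a cluster may consist of many runs.

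The closest earlier results belong to the fluctuation theory of random walks. For equal levels and unit distances, our basic lemma reduces to the Pollaczek--Wendel identity for order statistics of partial sums; see \citet{Wendel60} and \citet[Lemma~3.1]{PT20}. Its proof trades a first passage for a running maximum, a device familiar from optimal stopping \citep{DLT72}. Changes of sign are handled with the identity of \citet{Spitzer56}. The equality in law of a total occupation time and an exit time recalls the theorem of \citet{CT62} on Brownian motion. We are not aware of earlier versions of the formula for arbitrary levels, distances or signs.

Section~\ref{sec:prelim} recalls tail processes and clusters. The subsequence formula is stated in Section~\ref{sec:main} and applied to cluster size and duration in Section~\ref{sec:size}. Estimators and their limit distributions are the subject of Section~\ref{sec:asym}, and Section~\ref{sec:examples} treats specific models. Section~\ref{sec:appendix} contains the verification of the conditions and all proofs.

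We write $\dto$ for weak convergence, $\eqd$ for equality in law, $\1(E)$ for the indicator of $E$, $x^+=\max(x,0)$ and $\NN=\{1,2,\ldots\}$. Empty products equal $1$, and $y/0=\infty$ for $y>0$.

\section{Tail processes and clusters}
\label{sec:prelim}

Throughout, $(X_t)_{t\in\ZZ}$ is real-valued, strictly stationary and regularly varying with index $\alpha>0$. That is, as $u\to\infty$, the conditional finite-dimensional distributions of $(X_t/u)_{t\in\ZZ}$ given $\abs{X_0}>u$ converge to those of a \emph{tail process} $(Y_t)_{t\in\ZZ}$, with $\Prb[\abs{Y_0}>y]=y^{-\alpha}$ for $y\ge1$. By \citet[Theorem~3.1]{BS09}, the \emph{spectral tail process} $\Theta_t=Y_t/\abs{Y_0}$ is independent of $\abs{Y_0}$ and satisfies the time-change formula
\begin{equation}
\label{eq:tc}
  \E\bigl[f\bigl((\Theta_{t-i})_{t\in\ZZ}\bigr)\bigr]
  =\E\bigl[f\bigl((\Theta_t/\abs{\Theta_i})_{t\in\ZZ}\bigr)\,\abs{\Theta_i}^\alpha\,\1(\Theta_i\ne0)\bigr],
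  \qquad i\in\ZZ,
\end{equation}
for all measurable $f\ge0$ such that $f(x)=0$ whenever $x_0=0$. The independence implies that $Y_t$ has no atoms outside the origin. Conditional probabilities of events defined by finitely many exceedances of nonzero levels therefore converge, a fact we use without further mention. Put $p_\sigma=\Prb[\Theta_0=\sigma]$ for $\sigma=\pm1$. In subscripts, we abbreviate $\pm1$ to $\pm$.

Let $A_t$ and $B_t$, $t\in\NN$, be independent random variables distributed as $A$ and $B$, respectively. A \emph{tail chain} with multipliers $A$ and $B$ is a sequence $(Z_t)_{t\ge0}$ such that $Z_0$ is independent of these variables and
\begin{equation}
\label{eq:chain}
  Z_t=\begin{cases}
  Z_{t-1}A_t&\text{if $Z_{t-1}\ge0$},\\
  Z_{t-1}B_t&\text{if $Z_{t-1}<0$},
  \end{cases}\qquad t\in\NN.
\end{equation}
Our standing assumption is that $(\Theta_t)_{t\in\ZZ}$ is a Markov spectral tail chain in the sense of \citet{DSW15}.

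\begin{description}
\item[(M)] The processes $(\Theta_t)_{t\ge0}$ and $(\Theta_{-t})_{t\ge0}$ are tail chains, with multipliers $A,B$ and $A_{-1},B_{-1}$ respectively, and they are conditionally independent given $\Theta_0$.
\end{description}

Sufficient conditions on the transition kernel of a Markov chain are given by \citet{JS14}. The series itself need not be Markovian. If it is nonnegative, then $\Theta_t=A_1\cdots A_t$ for $t\ge0$, and \eqref{eq:tc} gives, for measurable $g\ge0$,
\begin{equation}
\label{eq:dual}
  \E[g(A_{-1})\,\1(A_{-1}>0)]=\E[A^\alpha g(1/A)\,\1(A>0)].
\end{equation}
The same holds with $A$ and $A_{-1}$ interchanged. In particular, $\E[A^\alpha]\le1$ and $\E[A_{-1}^\alpha]\le1$.

\subsection*{Clusters of extremes}

Let $u_n\to\infty$ and $v_n=\Prb[\abs{X_0}>u_n]$, and let $r_n\to\infty$ be integers such that $r_nv_n\to0$. A cluster is a block of $r_n$ observations of which at least one exceeds $u_n$ in modulus. Statements about clusters require the usual anticlustering condition.

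\begin{description}
\item[(A)] $\displaystyle\lim_{h\to\infty}\limsup_{n\to\infty}\Prb\Bigl[\max_{h\le\abs{t}\le r_n}\abs{X_t}>u_n\Bigm|\abs{X_0}>u_n\Bigr]=0$.
\end{description}

Under (A), the number $\theta=\Prb[\sup_{t<0}\abs{Y_t}\le1]$ is positive. A cluster, seen from its first exceedance, is then described by the conditional law of $(Y_t)_{t\ge0}$ given $\sup_{t<0}\abs{Y_t}\le1$; see \citet[Section~4]{BS09} and Lemma~\ref{lem:block} below. We call a sequence with this law the \emph{limit cluster}. Under (M), it is a tail chain with multipliers $A$ and $B$. Its initial distribution depends on the entire backward process and is not explicit in general.

As is customary, we refer to $\theta$ as the extremal index of $(\abs{X_t})_{t\in\ZZ}$. If $p_\sigma>0$, the extremal index of $(\sigma X_t)_{t\in\ZZ}$ is
\[
  \theta_\sigma=\Prb\Bigl[\sup_{t\ge1}\sigma Y_t\le1\Bigm|\sigma Y_0>1\Bigr].
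\]

\section{The subsequence formula}
\label{sec:main}

A \emph{pattern} $(y,m)$ consists of nonzero levels $y=(y_0,\ldots,y_k)$ and distances $m=(m_1,\ldots,m_k)\in\NN^k$, where $k\ge0$. A finite or infinite sequence $(x_t)$ \emph{contains} the pattern if there are times $t_0<\cdots<t_k$ such that
\[
  x_{t_i}/y_i>1\quad(0\le i\le k),\qquad t_i-t_{i-1}\ge m_i\quad(1\le i\le k).
\]
A positive level must thus be exceeded upwards and a negative one downwards. If all $m_i$ equal $1$, we simply say that the sequence contains $y$. The tightest admissible placement of the pattern is at the times $s_0=0$ and $s_i=m_1+\cdots+m_i$.

\subsection{Nonnegative chains}

For a nonnegative series, the extremal coefficients are
\[
  e_\ell=\lim_{u\to\infty}\frac{\Prb[\max(X_1,\ldots,X_\ell)>u]}{\Prb[X_0>u]},\qquad\ell\in\NN.
\]

\begin{theorem}
\label{thm:main}
Let $(X_t)_{t\in\ZZ}$ be nonnegative and satisfy (M), and let $(y,m)$ be a pattern with positive levels.
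\begin{enumerate}[(i)]
\item For every $\ell>s_k$,
\begin{equation}
\label{eq:window}
  \lim_{u\to\infty}\frac{\Prb[(X_1,\ldots,X_\ell)\text{ contains }(uy,m)]}{\Prb[X_0>u]}
  =e_{\ell-s_k}\lim_{u\to\infty}\frac{\Prb[X_{s_0}>uy_0,\ldots,X_{s_k}>uy_k]}{\Prb[X_0>u]},
\end{equation}
and the limit on the right equals $\E[\min_{0\le i\le k}(\Theta_{s_i}/y_i)^\alpha]$.
\item If also (A) holds and $\min_iy_i\ge1$, then the limit cluster $Z$ satisfies
\begin{equation}
\label{eq:cluster}
  \Prb[Z\text{ contains }(y,m)]=\Prb[Y_{s_0}>y_0,\ldots,Y_{s_k}>y_k].
\end{equation}
Moreover, $\Prb[(X_1,\ldots,X_{r_n})\text{ contains }(u_ny,m)]/(r_nv_n)$ converges to $\theta$ times this number.
\end{enumerate}
\end{theorem}

The event on the left of \eqref{eq:cluster} is a union over infinitely many placements of the pattern, whereas the one on the right involves a single placement. Part~(i) needs neither mixing nor anticlustering.

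\begin{remark}
\label{rem:fail}
Condition (M) cannot be dropped. Let $X_t=\max(\zeta_t,\zeta_{t-1})$ with independent Pareto variables $\zeta_t$. The limit cluster contains $(1,1)$ with probability one, while $\Prb[Y_0>1,Y_1>1]=1/2$.
\end{remark}

\subsection{Real-valued chains}

Now let $0<p_+<1$. A \emph{spell} of a tail chain is a maximal stretch of nonzero values of one sign, and its \emph{peak} is the supremum of their moduli. Under (A), peaks are finite almost surely. Start the chain \eqref{eq:chain} at $Z_0=\sigma\in\{-1,1\}$ and define
\begin{align*}
  \xi_{\sigma,\sigma}&=\abs{Z_t}\text{ at the first time $t\ge1$ such that $\sigma Z_t>0$},\\
  \xi_{\sigma,-\sigma}&=(\text{peak of the second spell})\,/\,(\text{peak of the first spell}).
\end{align*}
If there is no such time, or no second spell, the variable is set to zero.

\begin{theorem}
\label{thm:signed}
Suppose that (M) and (A) hold and that $0<p_+<1$. Let $y=(y_0,\ldots,y_k)$ satisfy $\min_i\abs{y_i}\ge1$, put $\sigma_i=\sign(y_i)$, and let $\xi_1,\ldots,\xi_k$ be independent with $\xi_i\eqd\xi_{\sigma_{i-1},\sigma_i}$. Then
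\begin{equation}
\label{eq:signed}
  \lambda(y):=\lim_{n\to\infty}\frac{\Prb[(X_1,\ldots,X_{r_n})\text{ contains }u_ny]}{r_nv_n}
  =p_{\sigma_0}\theta_{\sigma_0}\,\E\Bigl[\min_{0\le i\le k}\Bigl(\frac{\xi_1\cdots\xi_i}{\abs{y_i}}\Bigr)^\alpha\Bigr].
\end{equation}
\end{theorem}

If all levels are positive, this is the formula of Theorem~\ref{thm:main}(ii) for the tail chain from which the negative values have been deleted. For mixed signs, take $y=(-1,1)$. Given that a cluster contains a large loss, the limiting probability that a large gain follows at some later time in that cluster is
\[
  \E[\min(1,\xi_{-,+}^\alpha)].
\]
The gain may arrive after any number of sign changes, yet its probability is determined by the peaks of two adjacent spells.

\subsection{Patterns in the whole sample}

In a long sample, different clusters may supply different parts of a pattern. For a nonnegative series, the limit $\lambda(y)$ in \eqref{eq:signed} equals $\theta\Prb[Y_0>y_0,\ldots,Y_k>y_k]$ by Theorem~\ref{thm:main}. In either setting, let $G$ be the upper triangular matrix indexed by $\{0,\ldots,k+1\}$ that has zero row sums and satisfies
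\[
  \sum_{h>j}G_{ih}=\lambda(y_i,\ldots,y_j),\qquad0\le i\le j\le k.
\]
Let $\beta_l$ be the $\beta$-mixing coefficient between $(X_t)_{t\le0}$ and $(X_t)_{t\ge l}$.

\begin{corollary}
\label{cor:sample}
Under the conditions of Theorem~\ref{thm:main}(ii) or of Theorem~\ref{thm:signed}, suppose that $nv_n\to\tau\in(0,\infty)$ and that $n\beta_{l_n}/r_n\to0$ for some integers $l_n=o(r_n)$. Then
\[
  \Prb[(X_1,\ldots,X_n)\text{ contains }u_ny]\to\bigl(\exp(\tau G)\bigr)_{0,k+1},\qquad n\to\infty.
\]
\end{corollary}

For a nonnegative series and $k=0$, the limit is the classical $1-\exp(-\theta\tau y_0^{-\alpha})$. For larger $k$, it is the failure probability of the dike in the introduction. It involves only consecutive joint exceedances, and $\theta$ merely rescales time.

\section{Cluster size and cluster duration}
\label{sec:size}

In this section and the next, the series is nonnegative. The \emph{size} and the \emph{duration} of the limit cluster $Z$ are
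\[
  N=\#\{t\ge0:Z_t>1\},\qquad T=1+\max\{t\ge0:Z_t>1\}.
\]
Write $\pi(k)=\Prb[N=k]$. For $k\ge0$, the extremogram and the run probabilities are
\[
  \chi_k=\lim_{u\to\infty}\Prb[X_k>u\mid X_0>u],\qquad
  q_k=\lim_{u\to\infty}\Prb[X_0>u,\ldots,X_k>u\mid X_0>u].
\]
The number $\chi=\chi_1$ is the tail dependence coefficient of two consecutive observations.

\begin{corollary}
\label{cor:size}
Let $(X_t)_{t\in\ZZ}$ be nonnegative and satisfy (M) and (A). Then
\begin{equation}
\label{eq:NT}
  \Prb[T>k]=\chi_k,\qquad\Prb[N>k]=q_k,\qquad k\ge0.
\end{equation}
In particular, $\pi(1)=1-\chi$, and $\pi(k)$ is nonincreasing in $k$. Moreover, $1/\theta=\sum_{k\ge0}q_k=\E[N]$ and
\begin{equation}
\label{eq:gf}
  \sum_{k\ge0}q_ks^k=\exp\Bigl(\sum_{k\ge1}\frac{\chi_ks^k}{k}\Bigr),\qquad0\le s\le1.
\end{equation}
\end{corollary}

Thus $N$ has the law of $\min\{t\ge1:Y_t\le1\}$, and the laws of size and duration determine each other. For general stationary sequences, in contrast, every law on $\NN$ is a limiting cluster size distribution \citep{BN10}.

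\begin{remark}
We derive \eqref{eq:gf} from \eqref{eq:window}, but it is also an instance of Spitzer's identity for the minimum of a random walk. At $s=1$, it gives $\theta=\exp(-\sum_{k\ge1}\chi_k/k)$, a series of a kind that is well known in sequential analysis \citep[Chapter~VIII]{Siegmund85}. We claim no novelty for these two formulas.
\end{remark}

\begin{remark}
Suppose that each recorded exceedance is followed by $m-1$ time points at which nothing is recorded, as under an hours clause in reinsurance. By \eqref{eq:cluster}, a cluster produces more than $k$ records with probability $\Prb[Y_0>1,Y_m>1,\ldots,Y_{km}>1]$. The number of records therefore has the cluster size distribution of the subsampled series $(X_{mt})_{t\in\ZZ}$.
\end{remark}

The single number $\chi$ already confines the mean size and duration to bounded ranges.

\begin{proposition}
\label{prop:bounds}
Under the conditions of Corollary~\ref{cor:size}, we have $\chi<1$,
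\begin{equation}
\label{eq:bounds}
  \frac{2(1-\chi)^2}{2-\chi}\le\theta\le1-\chi,\qquad
  \frac1{1-\chi}\le\E[T]\le\frac1{(1-\chi)^2},
\end{equation}
and
\begin{equation}
\label{eq:two}
  \E[N]\le\E[T]\le2\E[N].
\end{equation}
For every $\chi\in[0,1)$, each bound in \eqref{eq:bounds} is attained by a stationary Markov chain. The constants in \eqref{eq:two} cannot be improved.
\end{proposition}

The bounds $\theta\le1-\chi$ and $\E[T]\ge\E[N]$ are elementary; the opposite ones rest on (M). By \eqref{eq:two}, exceedances fill at least half of the total time spanned by clusters. Also, the factor $1+2\sum_{k\ge1}\chi_k=2\E[T]-1$, by which clustering inflates the variance of the number of exceedances, lies between $2/\theta-1$ and $4/\theta-1$.

\section{Estimation and large sample theory}
\label{sec:asym}

Let $L_1,L_2,\ldots$ be the lengths of the maximal runs of consecutive exceedances of $u_n$ in the sample $X_1,\ldots,X_n$. Corollary~\ref{cor:size} suggests the estimators
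\begin{equation}
\label{eq:est}
  \hat\pi_n(k)=\frac{\sum_j\1(L_j\ge k)}{\sum_jL_j},\qquad
  \hat\theta_n=\frac1{\sum_{k\ge1}k\,\hat\pi_n(k)}=\frac{2\sum_jL_j}{\sum_jL_j(L_j+1)}.
\end{equation}
As soon as there is an exceedance, $\hat\pi_n$ is a nonincreasing probability mass function on $\NN$ and $\hat\theta_n\in(0,1]$. The probability $\Prb[T>k]$ is estimated by the sample extremogram
\[
  \hat\chi_{n,k}=\frac{\sum_{i=1}^{n-k}\1(X_i>u_n,X_{i+k}>u_n)}{\sum_{i=1}^n\1(X_i>u_n)}.
\]
The threshold is the only tuning parameter. Runs are never assigned to clusters, and neither $\alpha$ nor the law of $A$ is estimated. Empirical run lengths were studied by \citet{OS20} as a notion of cluster different from the classical one. Under (M), they estimate the classical cluster size distribution as well.

We use two further conditions. The first is similar to condition (B) of \citet{DSW15}.

\begin{description}
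\item[(B)] We have $nv_n\to\infty$ and $r_n=o((nv_n)^{1/2})$, and there are integers $l_n=o(r_n)$ such that $\log n=o(l_n)$ and $n\beta_{l_n}/r_n\to0$.
\item[(C)] There are $K\ge1$, $\rho\in(0,1)$ and $0\le\varepsilon_n=o(1/r_n)$ such that, for all large $n$, all $j\in\NN$ and all $0=t_0<t_1<\cdots<t_j$,
\[
  \Prb[X_{t_1}>u_n,\ldots,X_{t_j}>u_n\mid X_0>u_n]\le K\prod_{i=1}^j(\rho^{t_i-t_{i-1}}+\varepsilon_n).
\]
\end{description}

By stationarity, (C) with $j=1$ implies (A). Example~\ref{ex:drift} derives (C) from a drift inequality.

The pre-asymptotic versions of $\chi_k$ and $\pi(k)$ are $\chi_{n,k}=\Prb[X_k>u_n\mid X_0>u_n]$ and
\[
  \pi_n(k)=\Prb[X_0>u_n,\ldots,X_{k-1}>u_n,X_k\le u_n\mid X_0>u_n].
\]
Let $\mathbb B$ be the Banach space of real sequences with $\|x\|=\sum_{k\ge1}k\abs{x(k)}<\infty$. For $k\in\NN$, put
\begin{align*}
  \phi^{(k)}_t&=\1(Y_t>1,\ldots,Y_{t+k-1}>1,Y_{t+k}\le1)-\pi(k)\,\1(Y_t>1),\\
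  \psi^{(k)}_t&=\1(Y_t>1,Y_{t+k}>1)-\chi_k\,\1(Y_t>1).
\end{align*}

\begin{theorem}
\label{thm:clt}
Let $(X_t)_{t\in\ZZ}$ be nonnegative and satisfy (M), (B) and (C). Then $\|\pi_n-\pi\|\to0$ and, for every $d\in\NN$,
\[
  (nv_n)^{1/2}\bigl(\hat\pi_n-\pi_n,\,(\hat\chi_{n,k}-\chi_{n,k})_{1\le k\le d}\bigr)
  \dto\bigl((\mathbb G(\phi^{(k)}))_{k\ge1},\,(\mathbb G(\psi^{(k)}))_{1\le k\le d}\bigr)
\]
in $\mathbb B\times\RR^d$, where $\mathbb G$ is a centered Gaussian process with
\begin{equation}
\label{eq:cov}
  \E[\mathbb G(\phi)\mathbb G(\psi)]=\E[\phi_0\psi_0]+\sum_{h\ge1}\E[\phi_0\psi_h+\psi_0\phi_h].
\end{equation}
If moreover $\|\pi_n-\pi\|=o((nv_n)^{-1/2})$, then $\pi_n$ may be replaced by $\pi$, and
\[
  (nv_n)^{1/2}(\hat\theta_n-\theta)\dto-\theta^2\sum_{k\ge1}k\,\mathbb G(\phi^{(k)}).
\]
\end{theorem}

\begin{remark}
For a Markov chain, the bias $\pi_n-\pi$ depends only on what happens above the threshold. Suppose that $X_0$ is exactly Pareto above some level $u$ and that $\Prb[X_1>z\mid X_0=x]=\Prb[xA>z]$ for all $x,z\ge u$, in the spirit of the threshold models of \citet{STC97}. Then $\pi_n=\pi$ whenever $u_n\ge u$, whatever the transitions below $u$.
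\end{remark}

\begin{remark}
The estimators \eqref{eq:est} rely on (M). In the example of Remark~\ref{rem:fail}, they are inconsistent. Equation \eqref{eq:gf} provides checks on the assumption, the simplest being $2q_2=\chi_1^2+\chi_2$, and Theorem~\ref{thm:clt} gives the joint limit law of the statistics involved. We make no claim about the efficiency or the finite-sample performance of these procedures.
\end{remark}

\section{Examples}
\label{sec:examples}

\subsection{Copula-based Markov processes}

Consider a nonnegative Markov chain with continuous margins that satisfies (M) and (A). Then $\chi$ is the upper tail dependence coefficient of the copula of $(X_0,X_1)$. For an extreme-value copula with Pickands dependence function $D$, we have $\chi=2-2D(1/2)$, so that a cluster is a single exceedance with probability $2D(1/2)-1$. For the Gumbel--Hougaard copula with parameter $2$, this probability is $\sqrt2-1$, and \eqref{eq:bounds} gives $3\sqrt2-4\le\theta\le\sqrt2-1$.

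\subsection{Stochastic recurrence equations}

Let $X_t=C_tX_{t-1}+D_t$ with independent and identically distributed pairs $(C_t,D_t)$. Assume that the stationary causal solution is regularly varying with index $\alpha$, where $\E[\abs{C_1}^\alpha]=1$, $\E[\abs{D_1}^\alpha]<\infty$ and $\abs{C_1}$ is not constant. Then (M) holds with $A\eqd B\eqd C_1$ \citep[Example~6.1]{JS14}, and (A) holds for suitable $r_n$ by Example~\ref{ex:drift}.

Let the coefficients be nonnegative. Then $\Prb[T>k]=\E[\min(1,C_1^\alpha\cdots C_k^\alpha)]$. If $\alpha\log C_1$ is $N(-s^2/2,s^2)$, this becomes
\[
  \Prb[T>k]=2\Phi(-s\sqrt k/2),
\]
with $\Phi$ the standard normal distribution function.

For a squared Gaussian ARCH(1) process, $C_1=a\zeta^2$ with $\zeta$ standard normal. Its cluster size distribution was approximated by simulation in \citet{dHRRV89}. Let $H_\nu$ be the chi-squared distribution function with $\nu$ degrees of freedom. Weighting by $C_1^\alpha$ changes the law of $\zeta^2$ from $H_1$ to $H_{1+2\alpha}$, and so
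\[
  \pi(1)=\E[(1-C_1^\alpha)^+]=H_1(1/a)-H_{1+2\alpha}(1/a).
\]
For $a=1$, we have $\alpha=1$ and $\pi(1)=2\Phi'(1)\approx0.484$.

\section{Appendix}
\label{sec:appendix}

\subsection{Examples}

\begin{example}[A drift condition]
\label{ex:drift}
Let $(X_t)_{t\in\ZZ}$ be a Markov chain such that, for some $\gamma\in(0,\alpha)$, $\rho\in(0,1)$ and $b\in[0,\infty)$, and all $x$ in the state space,
\begin{equation}
\label{eq:drift}
  \E[\abs{X_1}^\gamma\mid X_0=x]\le\rho\abs x^\gamma+b.
\end{equation}
This use of drift conditions is standard; see \citet{KSW19}. Put $\varepsilon_n=bu_n^{-\gamma}/(1-\rho)$. Iterating \eqref{eq:drift} gives $\E[\abs{X_h}^\gamma\mid X_0=x]\le(\rho^h+\varepsilon_n)\abs x^\gamma$ for $\abs x>u_n$. Bound $\1(\abs{X_{t_j}}>u_n)$ by $\abs{X_{t_j}/u_n}^\gamma$ and condition successively on the past at the times $t_{j-1},\ldots,t_0$. This yields
\[
  \Prb\bigl[\abs{X_{t_1}}>u_n,\ldots,\abs{X_{t_j}}>u_n\bigm|\abs{X_0}>u_n\bigr]
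  \le\E\bigl[\abs{X_0/u_n}^\gamma\bigm|\abs{X_0}>u_n\bigr]\prod_{i=1}^j(\rho^{t_i-t_{i-1}}+\varepsilon_n).
\]
By Karamata's theorem, the expectation tends to $\alpha/(\alpha-\gamma)$. Hence (A) holds if $r_n=o(u_n^\gamma)$, and so does (C) if the chain is nonnegative. If the chain is also geometrically $\beta$-mixing and $u_n=n^\kappa$ with $0<\kappa<1/\alpha$, then $l_n=\lceil(\log n)^2\rceil$ and $r_n=\lceil(\log n)^3\rceil$ meet all requirements, including (B).

For the stochastic recurrence equations of Section~\ref{sec:examples}, \eqref{eq:drift} holds with any $\gamma\in(0,\min(1,\alpha))$, $\rho=\E[\abs{C_1}^\gamma]$ and $b=\E[\abs{D_1}^\gamma]$.
\end{example}

\begin{example}[Chains attaining the bounds]
\label{ex:sharp}
For $\chi=0$, independent Pareto variables attain all bounds in \eqref{eq:bounds}. Let $0<\chi<1$.

The chain $X_t=\max(\chi X_{t-1},\zeta_t)$, with independent unit Fr\'echet variables $\zeta_t$, has $\alpha=1$ and $A=\chi$. Here $\chi_k=q_k=\chi^k$, so that $\E[T]=\E[N]=1/(1-\chi)$.

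Next, put $a=\chi/2$ and $c=(1-a)/a$. A chain on $[1,\infty)$ moves from $x$ to $cx$ with probability $a$ and to $x/c$ otherwise. If it would fall below $1$, it is drawn afresh from the Pareto(1) law conditioned on $[1,c)$. The Pareto(1) law is stationary, and $A$ equals $c$ or $1/c$ with probabilities $a$ and $1-a$. Therefore $\chi_k$ equals
\begin{equation}
\label{eq:srw}
  \chi^\circ_k:=\sum_{j=0}^k\binom kj\min\{a^j(1-a)^{k-j},(1-a)^ja^{k-j}\}=\Prb[W_k>0]+\Prb[W_k\ge0],
\end{equation}
where $W$ is the simple random walk from $0$ that steps up with probability $a<1/2$. In particular, $\chi_1^\circ=\chi$. The expected number of visits of $W$ to $j\ge0$ is $c^{-j}/(1-2a)$. By the theorem of Sparre Andersen \citep[Section~XII.7]{Feller71},
\begin{align*}
  \exp\Bigl(-\sum_{k\ge1}\Prb[W_k>0]/k\Bigr)&=\Prb[W_k\le0\text{ for all }k\ge1]=1-1/c,\\
  \exp\Bigl(-\sum_{k\ge1}\Prb[W_k\ge0]/k\Bigr)&=\Prb[W_k<0\text{ for all }k\ge1]=1-2a.
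\end{align*}
It follows that
\begin{equation}
\label{eq:srwsums}
  \sum_{k\ge0}\chi^\circ_k=\frac1{(1-\chi)^2},\qquad
  \exp\Bigl(-\sum_{k\ge1}\frac{\chi^\circ_k}k\Bigr)=\frac{2(1-\chi)^2}{2-\chi}.
\end{equation}
By Corollary~\ref{cor:size}, these are $\E[T]$ and $\theta$. The ratio $\E[T]/\E[N]=2/(2-\chi)$ tends to $2$ as $\chi\uparrow1$.

Both chains satisfy \eqref{eq:drift} with $\gamma=1/2$. Both satisfy (M), since the random walk structure of the forward spectral tail process implies that of the two-sided one \citep[Section~5]{JS14}.
\end{example}

\subsection{Proofs}

Given a sequence $(Z_t)_{t\ge0}$ and a pattern $(y,m)$, define the stopping times
\[
  \tau_0=\inf\{t\ge0:Z_t/y_0>1\},\qquad\tau_i=\inf\{t\ge\tau_{i-1}+m_i:Z_t/y_i>1\}.
\]
By induction, every admissible choice of $t_0<\cdots<t_k$ satisfies $t_i\ge\tau_i$. Hence $(Z_0,\ldots,Z_\ell)$ contains the pattern if and only if $\tau_k\le\ell$. Levels $\pm\infty$ are allowed below; they are never exceeded.

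\begin{lemma}
\label{lem:walk}
Let $(Z_t)_{t\ge0}$ be a tail chain with $Z_0\ge0$ and $A\ge0$, and let $(y,m)$ have positive levels. Let $\xi_1,\ldots,\xi_k$ be independent of each other and of $Z$, with $\xi_i\eqd A_1\cdots A_{m_i}$, and put $\eta=\max_{0\le i\le k}y_i/(\xi_1\cdots\xi_i)$. Then, for $\ell\ge s_k$,
\[
  \Prb[(Z_0,\ldots,Z_\ell)\text{ contains }(y,m)]=\Prb[\max(Z_0,\ldots,Z_{\ell-s_k})>\eta].
\]
\end{lemma}

\begin{proof}
We use induction on $k$, the case $k=0$ being trivial. The idea is to merge the last two levels into one. Let $k\ge1$, assume without loss of generality that the levels are finite, and put $\tau=\tau_{k-1}$ and $\ell'=\ell-m_k$. The pattern is contained if and only if
\[
  \tau\le\ell'\quad\text{and}\quad\max_{\tau+m_k\le t\le\ell}Z_t>y_k.
\]
Fix $j\le\ell'$ and condition on $Z_0,\ldots,Z_j$. We have
\[
  \max_{j+m_k\le t\le\ell}Z_t=Z_j\cdot(A_{j+1}\cdots A_{j+m_k})\cdot\max_{0\le h\le\ell'-j}(A_{j+m_k+1}\cdots A_{j+m_k+h}),
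\]
and this has the same conditional law as $\xi_k\max_{j\le t\le\ell'}Z_t$. Summing over the events $\{\tau=j\}$, we find that the probability of containment equals
\begin{equation}
\label{eq:merge}
  \Prb\Bigl[\tau\le\ell',\ \max_{\tau\le t\le\ell'}Z_t>y_k/\xi_k\Bigr].
\end{equation}

Put $\kappa=\tau_{k-2}+m_{k-1}$, or $\kappa=0$ if $k=1$. Since $\tau$ is the first time $t\ge\kappa$ with $Z_t>y_{k-1}$, the event in \eqref{eq:merge} occurs if and only if $Z_t>\max(y_{k-1},y_k/\xi_k)$ for some $t\in[\kappa,\ell']$. This says that $(Z_0,\ldots,Z_{\ell'})$ contains the pattern with levels
\[
  \bigl(y_0,\ldots,y_{k-2},\max(y_{k-1},y_k/\xi_k)\bigr)
\]
and distances $m_1,\ldots,m_{k-1}$. Condition on $\xi_k$ and apply the induction hypothesis.
\end{proof}

The next lemma is a standard consequence of anticlustering \citep[Section~4]{BS09}. We include the argument in the form needed here.

\begin{lemma}
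\label{lem:block}
Assume (A). Then $\abs{Y_t}>1$ for only finitely many $t$ almost surely, and $\theta>0$. Let $Z$ be the limit cluster. For every pattern with $\min_i\abs{y_i}\ge1$,
\begin{equation}
\label{eq:block}
  \frac{\Prb[(X_1,\ldots,X_{r_n})\text{ contains }(u_ny,m)]}{r_nv_n}\to\theta\Prb[Z\text{ contains }(y,m)].
\end{equation}
Moreover, if $p_\sigma>0$,
\begin{equation}
\label{eq:peak}
  \theta\Prb\Bigl[\sup_{t\ge0}\sigma Z_t>w\Bigr]=p_\sigma\theta_\sigma w^{-\alpha},\qquad w\ge1.
\end{equation}
\end{lemma}

\begin{proof}
Condition (A) gives $\Prb[\sup_{\abs t\ge h}\abs{Y_t}>1]\to0$ as $h\to\infty$, which is the first claim. So for some $j\ge0$, the first exceedance of $(\abs{Y_t})_{t\in\ZZ}$ occurs at time $-j$ with positive probability. By stationarity of $(X_t)_{t\in\ZZ}$, this probability is at most $\Prb[\max_{-h\le t<0}\abs{Y_t}\le1]$ for every $h$. Hence $\theta>0$.

Decomposing by the first time at which $\abs{X_t}>u_n$, the left-hand side of \eqref{eq:block} equals
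\[
  \frac1{r_n}\sum_{j=1}^{r_n}\Prb\Bigl[\max_{-j<t<0}\abs{X_t}\le u_n,\ (X_0,\ldots,X_{r_n-j})\text{ contains }(u_ny,m)\Bigm|\abs{X_0}>u_n\Bigr].
\]
For $h<j\le r_n-h$, restricting both requirements to times in $[-h,h]$ changes the $j$th term by at most the probability in (A). Letting $n\to\infty$ and then $h\to\infty$ gives \eqref{eq:block}.

For the one-level pattern $\sigma w$, decompose instead by the last time at which $\sigma X_t>u_nw$. The same argument gives the limit $\Prb[\sigma Y_0>w,\sup_{t\ge1}\sigma Y_t\le w]$. Given $\abs{Y_0}>w$, the process $Y/w$ has the law of $Y$. This limit therefore equals $p_\sigma\theta_\sigma w^{-\alpha}$, and comparison with \eqref{eq:block} yields \eqref{eq:peak}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By regular variation, we may rescale $u$ and assume that $\min_iy_i\ge1$. Let $\eta\ge1$ be as in Lemma~\ref{lem:walk}, independent of everything else. Since $(\xi_1\cdots\xi_i)_{0\le i\le k}\eqd(\Theta_{s_i})_{0\le i\le k}$, the limit on the right of \eqref{eq:window} is
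\begin{equation}
\label{eq:eta}
  \Prb[Y_{s_0}>y_0,\ldots,Y_{s_k}>y_k]=\Prb[Y_0>\eta]=\E[\eta^{-\alpha}]=\E\Bigl[\min_i(\Theta_{s_i}/y_i)^\alpha\Bigr].
\end{equation}

(i) Put $E_j=\{Y_t\le1\text{ for }-j<t<0\}$. Decomposing by the first exceedance of $u$, the left-hand side of \eqref{eq:window} equals
\begin{equation}
\label{eq:first}
  \sum_{j=1}^\ell\Prb[E_j,\ (Y_0,\ldots,Y_{\ell-j})\text{ contains }(y,m)].
\end{equation}
The terms with $j>\ell-s_k$ vanish. By (M), Lemma~\ref{lem:walk} applies conditionally on $(Y_t)_{t\le0}$, and the sum equals
\[
  \sum_{j=1}^{\ell-s_k}\Prb[E_j,\ \max(Y_0,\ldots,Y_{\ell-s_k-j})>\eta].
\]
Given $\eta=w<\infty$, this is \eqref{eq:first} for the one-level pattern $w$ and a window of length $\ell-s_k$. It therefore equals
\[
  \lim_{u\to\infty}\frac{\Prb[\max(X_1,\ldots,X_{\ell-s_k})>uw]}{\Prb[X_0>u]}=e_{\ell-s_k}w^{-\alpha}.
\]
Given $\eta=\infty$, it is zero. Integrate over $\eta$ and use \eqref{eq:eta}.

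(ii) Taking $w=1$ in \eqref{eq:peak} gives $\theta_+=\theta$, so that $\Prb[\sup_tZ_t>w]=w^{-\alpha}$ for $w\ge1$. Let $\ell\to\infty$ in Lemma~\ref{lem:walk} to obtain
\[
  \Prb[Z\text{ contains }(y,m)]=\Prb\Bigl[\sup_tZ_t>\eta\Bigr]=\E[\eta^{-\alpha}].
\]
Now apply \eqref{eq:eta} and \eqref{eq:block}.
\end{proof}

For the real-valued case we need the Wiener--Hopf factorization of a random walk at a geometric time \citep{Spitzer56,GP80}. Let $F$ be a measure on $\RR$ of total mass less than one. Consider the walk from $0$ which at each step either makes a move governed by $F$ or, with probability $1-F(\RR)$, is killed. Then:
\begin{enumerate}[(a)]
\item its maximum is compound Poisson, with L\'evy measure the restriction of $\Lambda_F=\sum_{j\ge1}F^{*j}/j$ to $(0,\infty)$;
\item its maximum is independent of the difference between its last position and its maximum.
\end{enumerate}

\begin{lemma}
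\label{lem:sign}
Suppose that the chain \eqref{eq:chain} is almost surely bounded from both starting points $\pm1$. Start it at $\sigma\in\{-1,1\}$ and let $M_\sigma=\sup_{t\ge0}\sigma Z_t$. Then, for $\sigma'\in\{-1,1\}$,
\begin{equation}
\label{eq:factor}
  \sup_{t\ge1}(\sigma'Z_t)^+\eqd\xi_{\sigma,\sigma'}\,M_\sigma,
\end{equation}
where the two factors on the right are taken to be independent.
\end{lemma}

\begin{proof}
For $\sigma'=\sigma$, apply the strong Markov property at the first return to the sign $\sigma$. By symmetry, it remains to treat $\sigma=1$ and $\sigma'=-1$.

Send the chain to zero at an independent geometric time. As the mean of that time tends to infinity, each of the three variables in \eqref{eq:factor} converges in law to its original, finite version. We may therefore assume that $\Prb[A=0]>0$ and $\Prb[B=0]>0$.

Let $F_{++}$ and $F_{+-}$ be the subprobability laws of $\log\abs A$ on $\{A>0\}$ and on $\{A<0\}$. Let $F_{--}$ and $F_{-+}$ be those of $\log\abs B$ on $\{B>0\}$ and on $\{B<0\}$. The logarithms of the successive positive values of the chain form a killed random walk with step measure
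\[
  F_+=F_{++}+F_{+-}*\sum_{j\ge0}F_{--}^{*j}*F_{-+}.
\]
Define $F_-$ by interchanging the signs. All these measures have mass less than one. Let $K_\sigma$ be the peak of the first spell of the chain started at $\sigma$. Then $\log K_\sigma$ and $\log M_\sigma$ are the maxima of the walks governed by $F_{\sigma\sigma}$ and $F_\sigma$, respectively.

The Fourier transforms satisfy
\[
  (1-\hat F_+)(1-\hat F_{--})=(1-\hat F_{++})(1-\hat F_{--})-\hat F_{+-}\hat F_{-+}=(1-\hat F_-)(1-\hat F_{++}).
\]
Each factor in the two outer products has positive real part, so their principal logarithms add. Since $\hat\Lambda_F=-\log(1-\hat F)$, it follows that $\Lambda_{F_+}+\Lambda_{F_{--}}=\Lambda_{F_-}+\Lambda_{F_{++}}$. By (a),
\begin{equation}
\label{eq:swap}
  M_+K_-\eqd M_-K_+,
\end{equation}
with independent factors on each side.

Start the chain at $1$, let $\zeta$ be the first time at which it is nonpositive, and put $J=\abs{Z_\zeta}/K_+$. The multiplier $A_\zeta$ is independent of the first spell, so $J$ is independent of $K_+$ by (b). The strong Markov property at $\zeta$ gives
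\[
  \sup_{t\ge1}(-Z_t)^+\eqd JK_+M_-,\qquad\xi_{+,-}\eqd JK_-,
\]
again with independent factors. By \eqref{eq:swap}, $JK_+M_-\eqd JK_-M_+$, which is \eqref{eq:factor}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:signed}]
By Lemma~\ref{lem:block}, the tail process is bounded. As $p_+$ and $p_-$ are positive, Lemma~\ref{lem:sign} applies. Let $Z$ be the limit cluster, independent of $\xi_1,\ldots,\xi_k$. Suppose that $k\ge1$ and put $\tau=\tau_{k-1}$. Then $Z$ contains $y$ if and only if $\tau<\infty$ and $\sup_{t>\tau}(\sigma_kZ_t)^+>\abs{y_k}$.

On $\{\tau<\infty\}$, the sign of $Z_\tau$ is $\sigma_{k-1}$. By the strong Markov property, scaling and \eqref{eq:factor}, the variables
\[
  \sup_{t>\tau}(\sigma_kZ_t)^+\qquad\text{and}\qquad\xi_k\sup_{t\ge\tau}\sigma_{k-1}Z_t
\]
have the same conditional law given $Z_0,\ldots,Z_\tau$. Hence
\[
  \Prb[Z\text{ contains }y]=\Prb\Bigl[\tau<\infty,\ \sup_{t\ge\tau}\sigma_{k-1}Z_t>\abs{y_k}/\xi_k\Bigr].
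\]
As after \eqref{eq:merge}, the last event says that $Z$ contains
\[
  \bigl(y_0,\ldots,y_{k-2},\ \sigma_{k-1}\max(\abs{y_{k-1}},\abs{y_k}/\xi_k)\bigr).
\]
Conditioning on $\xi_k$ and using induction on $k$, we obtain
\[
  \Prb[Z\text{ contains }y]=\Prb\Bigl[\sup_{t\ge0}\sigma_0Z_t>\eta\Bigr],\qquad
  \eta=\max_{0\le i\le k}\frac{\abs{y_i}}{\xi_1\cdots\xi_i}\ge1.
\]
By \eqref{eq:block} and \eqref{eq:peak}, $\lambda(y)=p_{\sigma_0}\theta_{\sigma_0}\E[\eta^{-\alpha}]$.
\end{proof}

Below, we use the following coupling inequality \citep{Eberlein84}. If $b$ blocks of observations are separated by time lags of at least $l$, their joint law is within total variation distance $b\beta_l$ of the product of their laws.

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
Cut the sample into $b_n=\lfloor n/(r_n+l_n)\rfloor$ blocks of length $r_n$, separated by $l_n$ observations. Then $b_nr_nv_n\to\tau$. The probability that $\abs{X_t}>u_n$ somewhere outside these blocks is at most $(b_nl_n+r_n+l_n)v_n\to0$. By the coupling inequality, the blocks may be taken independent.

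The number of levels passed after each block is then a Markov chain on $\{0,\ldots,k+1\}$. It moves from $i$ to a state above $j\ge i$ if and only if the next block contains $u_n(y_i,\ldots,y_j)$. Its transition matrix is thus $I+r_nv_n(G+o(1))$, whose $b_n$th power converges to $\exp(\tau G)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
For $k\ge1$, we have $T>k$ if and only if $Z$ contains the levels $(1,1)$ with distance $k$. We have $N>k$ if and only if $Z$ contains $k+1$ levels equal to $1$ with unit distances. So \eqref{eq:NT} follows from \eqref{eq:cluster}. By stationarity,
\[
  \pi(k)=q_{k-1}-q_k=\lim_{u\to\infty}\frac{\Prb[X_0\le u,X_1>u,\ldots,X_k>u]}{\Prb[X_0>u]},
\]
which is nonincreasing in $k$.

Let $S$ be the number of exceedances of $u$ among $X_1,\ldots,X_\ell$. By \eqref{eq:window}, $\Prb[S>k]/\Prb[X_0>u]\to e_{\ell-k}q_k$ for $0\le k<\ell$. Taking expectations in $S=\sum_k\1(S>k)$ and $S(S-1)/2=\sum_kk\1(S>k)$ gives
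\[
  \sum_{k=0}^{\ell-1}q_ke_{\ell-k}=\ell,\qquad\sum_{k=1}^{\ell-1}kq_ke_{\ell-k}=\sum_{k=1}^{\ell-1}(\ell-k)\chi_k.
\]
With $Q(s)=\sum_{k\ge0}q_ks^k$ and $\mathcal E(s)=\sum_{\ell\ge1}e_\ell s^\ell$ for $0<s<1$, this reads
\[
  Q(s)\mathcal E(s)=\frac s{(1-s)^2},\qquad sQ'(s)\mathcal E(s)=\frac s{(1-s)^2}\sum_{k\ge1}\chi_ks^k.
\]
Dividing and integrating yields \eqref{eq:gf} for $s<1$, and monotone convergence extends it to $s=1$. Finally, $e_\ell=\sum_{j\le\ell}\Prb[E_j]$ by \eqref{eq:first}, and $\Prb[E_j]\to\theta$. Hence $(1-s)^2\mathcal E(s)\to\theta$ as $s\uparrow1$, so that $Q(1)=1/\theta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bounds}]
We have $0<\theta\le\Prb[Y_{-1}\le1]=1-\chi$ and $\E[T]\ge\E[N]=1/\theta$. Sharpness was shown in Example~\ref{ex:sharp}. Three inequalities remain.

We first compare the tail chain with a time-reversible one. Let $\mu$ be the Cauchy law with scale $1/2$, so that $\min(1,x)=\int x^{1/2+\mathrm i\omega}\mu(\diff\omega)$ for $x>0$. Put $\varphi(\omega)=\E[A^{\alpha(1/2+\mathrm i\omega)}\1(A>0)]$. Since $\E[A^\alpha]\le1$ and $A$ is not identically $1$, we have $\abs\varphi\le\E[A^{\alpha/2}]<1$. Moreover, $\chi_k=\E[\min(1,\Theta_k^\alpha)]=\int\varphi^k\diff\mu$. Put $\tilde\chi_k=\int(\re\varphi)^k\diff\mu$, so that $\tilde\chi_1=\chi$. By Corollary~\ref{cor:size},
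\begin{equation}
\label{eq:sym}
\begin{split}
  -\log\theta&=-\int\log\abs{1-\varphi}\,\diff\mu\le-\int\log(1-\re\varphi)\,\diff\mu=\sum_{k\ge1}\frac{\tilde\chi_k}k,\\
  \E[T]&=\int\re\frac1{1-\varphi}\,\diff\mu\le\int\frac{\diff\mu}{1-\re\varphi}=\sum_{k\ge0}\tilde\chi_k.
\end{split}
\end{equation}
Let $V$ equal $A^\alpha$ or $A_{-1}^\alpha$, each with probability $1/2$. By \eqref{eq:dual}, $\E[V^{1/2+\mathrm i\omega}\1(V>0)]=\re\varphi(\omega)$. Thus $\tilde\chi_k=\E[\min(1,V_1\cdots V_k)]$ for independent copies $V_i$ of $V$. Also by \eqref{eq:dual}, $\E[V]\le1$ and $\E[V\1(V<1)]=\Prb[V>1]$.

Next we discard everything but the direction of each step. Let $\delta=\sign(V-1)$, decided by a fair coin if $V=1$, and put $a=\Prb[\delta=1]$. Then
\[
  \E[V\1(\delta=-1)]=a,\qquad\E[V\1(\delta=1)]\le1-a,\qquad\chi=\E[\min(1,V)]=2a.
\]
Partition the sample space according to the values of $\delta_1,\ldots,\delta_k$. On each cell $D$,
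\[
  \E[\min(1,V_1\cdots V_k)\1(D)]\le\min\{\Prb[D],\E[V_1\cdots V_k\1(D)]\}.
\]
Summing over the cells gives $\tilde\chi_k\le\chi_k^\circ$, with $\chi_k^\circ$ as in \eqref{eq:srw}. Together with \eqref{eq:sym} and \eqref{eq:srwsums}, which is trivially true if $\chi=0$, this proves \eqref{eq:bounds}.

For \eqref{eq:two}, put $U_t=\Theta_t^\alpha$, $S_+=\sup_{t\ge0}U_t$ and $S_-=\sup_{t\le0}U_t$. As $Y_0^{-\alpha}$ is uniform on $(0,1)$, we have for $k\ge0$
\[
  \theta\Prb[T>k]=\Prb\Bigl[\sup_{t<0}Y_t\le1<\sup_{t\ge k}Y_t\Bigr]
  =\E\Bigl[\Bigl(\min\bigl(U_0,\sup_{t\ge k}U_t\bigr)-\sup_{t<0}U_t\Bigr)^+\Bigr].
\]
The integrand is homogeneous of degree one in $U$. It vanishes if $U_0=0$ and, zero being absorbing, almost surely on $\{U_k=0\}$. By \eqref{eq:tc} with $i=k$, the expectation equals
\[
  \E\Bigl[\Bigl(\min(U_{-k},S_+)-\sup_{t<-k}U_t\Bigr)^+\Bigr]
  =\E\Bigl[\min\bigl(S_+,\sup_{t\le-k}U_t\bigr)-\min\bigl(S_+,\sup_{t<-k}U_t\bigr)\Bigr].
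\]
The sum over $k\ge0$ telescopes, so $\theta\E[T]\le\E[\min(S_+,S_-)]$. By (M) and \eqref{eq:dual}, $S_+$ and $S_-$ are the suprema of two independent nonnegative supermartingales starting at $1$. Hence $\Prb[\min(S_+,S_-)>x]\le x^{-2}$ for $x\ge1$, and $\theta\E[T]\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Put $I_i=\1(X_i>u_n)$ and $J_{i,k}=I_i\cdots I_{i+k-1}(1-I_{i+k})$. Fix $\bar\rho\in(\rho,1)$. By (C), for all large $n$ and all $k\in\NN$,
\begin{equation}
\label{eq:geo}
  v_n\pi_n(k)=\E[J_{0,k}]\le\E[I_0\cdots I_{k-1}]\le Kv_n\bar\rho^{\,k-1}.
\end{equation}
By Corollary~\ref{cor:size}, $\pi_n(k)\to q_{k-1}-q_k=\pi(k)$, and dominated convergence gives $\|\pi_n-\pi\|\to0$.

With probability tending to one, none of the last $d$ observations exceeds $u_n$. On that event, a run contains exactly one index $i$ with $J_{i,k}=1$ if its length is at least $k$, and none otherwise. Therefore
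\begin{equation}
\label{eq:ratio}
  \hat\pi_n(k)-\pi_n(k)=\frac{\sum_{i=1}^n(J_{i,k}-\pi_n(k)I_i)}{\sum_{i=1}^nI_i},\qquad
  \hat\chi_{n,k}-\chi_{n,k}=\frac{\sum_{i=1}^nI_i(I_{i+k}-\chi_{n,k})}{\sum_{i=1}^nI_i},
\end{equation}
for all $k$ and for $k\le d$, respectively. The summands in the numerators have mean zero.

\emph{Finite-dimensional distributions.} This step is the usual blocking argument for tail array sums \citep{DR10}. Let $U_i=I_if_n(I_{i+1},\ldots,I_{i+m})$ with $m$ fixed and $f_n\to f$ on $\{0,1\}^m$. Let $\phi_t$ be the same expression formed with $f$ and the indicators $\1(Y_t>1)$. For fixed $h\ge0$, $\E[U_0U_h]/v_n\to\E[\phi_0\phi_h]$. By (C), these terms are bounded by a constant multiple of $\rho^h+\varepsilon_n$. Since $r_n\varepsilon_n\to0$ and $r_nv_n\to0$,
\[
  \frac1{r_nv_n}\var\Bigl(\sum_{i=1}^{r_n}U_i\Bigr)\to s^2:=\E[\phi_0^2]+2\sum_{h\ge1}\E[\phi_0\phi_h],
\]
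and $\var(\sum_{i=1}^bU_i)=O(bv_n)$ uniformly in $b\le2r_n$.

Split $\{1,\ldots,n\}$ into alternating blocks of lengths $r_n$ and $l_n+m$ and a remainder. By (B) and the coupling inequality, the sums over the long blocks may be treated as independent, and so may those over the short blocks. The short blocks and the remainder then contribute a variance $o(nv_n)$. The sums over the long blocks are bounded by a multiple of $r_n=o((nv_n)^{1/2})$, so Lindeberg's theorem gives
\[
  (nv_n)^{-1/2}\sum_{i=1}^n(U_i-\E[U_i])\dto N(0,s^2).
\]
In particular, $\sum_iI_i=nv_n+O_P((nv_n)^{1/2})$. By \eqref{eq:ratio} and the Cram\'er--Wold device, the finite-dimensional distributions converge, with covariances \eqref{eq:cov}.

\emph{Tightness in $\mathbb B$.} Write $J_{i,k}-\pi_n(k)I_i=(J_{i,k}-\E[J_{i,k}])-\pi_n(k)(I_i-v_n)$. In view of \eqref{eq:geo} and the preceding step, it suffices to show that, for every $\delta>0$,
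\begin{equation}
\label{eq:tight}
  \lim_{M\to\infty}\limsup_{n\to\infty}\Prb\Bigl[\sum_{k>M}k\Bigl|\sum_{i=1}^n(J_{i,k}-\E[J_{i,k}])\Bigr|>\delta(nv_n)^{1/2}\Bigr]=0.
\end{equation}
The terms with $k>l_n$ have total expectation at most $2Knv_n\sum_{k>l_n}k\bar\rho^{\,k-1}$. This tends to zero because $\log n=o(l_n)$.

For $k\le l_n$, cut $\{1,\ldots,n\}$ into consecutive blocks of length $r_n$, the last one possibly shorter. The sums of $J_{i,k}$ over a block depend only on that block and the next $l_n$ observations. Simultaneously for all $k\le l_n$, the odd-numbered blocks may therefore be treated as independent, and so may the even-numbered ones. We have $J_{0,k}J_{h,k}=0$ for $1\le h\le k$. For $h>k$, condition (C) gives
\[
  \E[J_{0,k}J_{h,k}]\le\E[I_0\cdots I_{k-1}I_h]\le Kv_n\bar\rho^{\,k-1}(\rho^{h-k+1}+\varepsilon_n).
\]
The second moment of a block sum is thus $O(r_nv_n\bar\rho^{\,k})$, uniformly in $k$. For independent blocks of one parity, the centered total has mean absolute value $O((nv_n)^{1/2}\bar\rho^{\,k/2})$. Multiplying by $k$, summing over $M<k\le l_n$ and applying Markov's inequality yields \eqref{eq:tight}.

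Finally, $x\mapsto\sum_kkx(k)$ is a continuous linear functional on $\mathbb B$, and its value at $\pi$ is $1/\theta$. The assertion on $\hat\theta_n$ follows by the delta method.
\end{proof}

\end{document}
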